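# Disentanglement by Initialisation: Graded Imbalance Separates Whitened Light-Tailed Factors in Shallow Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Imbalanced initialisation has been reported to improve disentanglement, but the theory behind this observation concerns neurons competing for a single feature. We prove that initialisation can disentangle any fixed number of features, without a penalty or a constraint.

We study population gradient flow on the reconstruction loss of a shallow autoencoder. It has untied weights, centred hidden units, a smooth activation such as tanh or GELU, and no more neurons than factors. The data are an orthonormal mixture of independent factors that satisfy an explicit moment condition, as uniform factors do. Each neuron starts with a small encoder and a large decoder, with an imbalance that is polylogarithmic in the dimension and different for each neuron. For a suitable overall gain and in high dimension, every neuron then converges to its own factor with probability arbitrarily close to one.

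Two further results delimit this theorem. With equal gains, GELU-type networks remain entangled on some admissible data with probability bounded away from zero. For identically distributed factors that strictly reverse the main moment inequality, almost no initialisation disentangles.

## 1 Introduction

A population of neurons can hold the same information in a localised code, with one cause per neuron (Barlow, 1972), or in a distributed one. Reconstruction error seems unable to tell these apart. A linear autoencoder determines its code only up to an invertible map (Baldi & Hornik, 1989). A nonlinear hidden layer approaches the same optimum by moving into its linear range (Bourlard & Kamp, 1988; Refinetti & Goldt, 2022). Disentanglement needs an inductive bias (Locatello et al., 2019), usually supplied by a penalty (Higgins et al., 2017) or by independent component analysis (ICA) after training (Nelson et al., 2026).

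Jarvis et al. (2025) proposed initialisation as a source of this bias. They identified two controls: imbalance between layers and asymmetry between neurons. They analysed two linear pathways racing to explain one feature (Saxe et al., 2022), and found experimentally that readout-heavy initialisation improves the disentanglement of a β-VAE. Wang (2026) has since proved that imbalance can decide which of several duplicate ReLU students learns one teacher neuron.

These theories say which neuron learns a given feature. They do not say why the learned features should be the true factors rather than mixtures of them. On whitened data a linear theory cannot say this, because it is invariant under rotations of the factors.

Our **main contributions** concern the shallow model of Sec. 2.

- **Graded imbalance disentangles (Theorem 1).** Under a moment condition, a random, data-independent initialisation leads gradient flow to one factor per neuron, with probability arbitrarily close to one in high dimension. The result covers the whole trajectory, and recovery is exact as $t\to\infty$.
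- **The grading matters (Theorem 5).** For GELU-type activations and nearly binary factors, equal gains lead to an entangled code with vanishing loss, with probability bounded away from zero. Theorem 1 applies to the same data.
- **The main moment inequality is sharp (Theorem 6).** For identically distributed factors beyond the Gaussian threshold, the initial weights that disentangle form a null set.

The closest work on autoencoders and non-Gaussian structure uses tied weights. Oja (1997) studied the stability of separating solutions for the nonlinear PCA rule. Mendes et al. (2026) proved weak recovery of a higher-order spike by one neuron on a sphere. We know of no published global recovery theorem for an untied, unpenalised autoencoder.

Several ideas in our proof are borrowed. Extracting sources one at a time is the deflation method of Delfosse & Loubaton (1995). Here the race between neurons produces it, although all weights are trained together. Breaking symmetry with neuron-dependent constants recalls the graded weight decay of Bao et al. (2020). We also use the conserved imbalance of linear networks (see Kunin et al., 2024) and standard separation of time scales (Fenichel, 1979).

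Sec. 2 gives the model and the main theorem. Sec. 3 explains the mechanism and deduces the theorem from three propositions. Sec. 4 describes when disentanglement fails, and Sec. 5 discusses limitations. The remaining proofs are in the appendices.

## 2 Specialisation in the autoencoder framework

**Data and network.** The factors $s_1,\dots,s_k$, with $k\ge2$, are independent, with mean zero, variance one and finite moments of all orders. The input is $x=Ms$, where $M\in\mathbb R^{d\times k}$ has orthonormal columns. Its covariance therefore says nothing about individual factors. The network has $p\le k$ neurons:
$$\hat x=\sum_{i=1}^p h_i\big(\phi(w_i\cdot x)-\mathbb E\,\phi(w_i\cdot x)\big),\qquad L=\tfrac12\mathbb E|x-\hat x|^2 .$$
All $h_i,w_i\in\mathbb R^d$ follow the Euclidean gradient flow of $L$. The centring amounts to an optimal output bias. It has no effect when $\phi$ is odd and the factors are symmetric.

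The activation is smooth, with polynomially bounded derivatives, and
$$\phi(z)=\phi(0)+z+c_\phi z^m+O(z^{m+1}),\qquad c_\phi\ne0,\quad m\in\{2,3\}.$$
Any nonzero slope at the origin reduces to slope one by rescaling time and both layers. This changes the initial variances only by constant factors, which the proofs allow. GELU, SiLU and softplus have $m=2$, while tanh and erf have $m=3$. When $m=3$ we assume throughout that the factors are symmetric.

**Definition.** A run *disentangles*, with injective assignment $\pi$, if for every $i$, as $t\to\infty$, we have $M^\top w_i\to0$ and the $i$-th term of $\hat x$ converges in $L^2$ to $s_{\pi(i)}Me_{\pi(i)}$.

**Moment condition.** For each factor $\mu$ set
$$(\alpha_\mu,\beta_\mu)=\begin{cases}\big(\mathbb Es_\mu^4-(\mathbb Es_\mu^3)^2-1,\ \ 1\big),&m=2,\\ \big(\mathbb Es_\mu^6-(\mathbb Es_\mu^4)^2,\ \ \mathbb Es_\mu^4-1\big),&m=3.\end{cases}$$
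We call the factor *light-tailed* if
$$0<\alpha_\mu<m\beta_\mu\quad\text{and}\quad\beta_\mu<2. \tag{1}$$
A Gaussian has $\alpha=m\beta$. A uniform factor satisfies (1), with $(\alpha,\beta)=(4/5,1)$ for $m=2$ and $(108/175,4/5)$ for $m=3$. For $m=2$, so does a standardised binary feature with a little added noise.

**Initialisation.** Fix $T>0$ and $\ell_1,\dots,\ell_p>0$. Draw independently
$$w_i(0)\sim\mathcal N\Big(0,\frac{g_i^2}{d}I\Big),\quad h_i(0)\sim\mathcal N\Big(0,\frac{1}{g_i^2d}I\Big),\quad g_i=\frac g{\sqrt{\ell_i}},\quad g^{2m-2}=\frac{2T}{\log d}. \tag{2}$$
This is the reciprocal-gain scheme of Jarvis et al., with one gain per neuron.

**Theorem 1.** *Suppose that every factor is light-tailed and that $\ell_1<\dots<\ell_p$. Then*
$$\lim_{T\to\infty}\ \liminf_{d\to\infty}\ \mathbb P(\text{the run disentangles})=1 .$$
*For $m=2$ it suffices that every $\alpha_\mu>0$ and that at least $p$ factors are light-tailed. For $m=2$ the assignment also has an explicit law in the same limit. For $n=1,\dots,p$ in turn, $\pi(n)$ maximises $(2-\alpha_\mu)Z_{n\mu}^2$ over the unassigned factors, where the $Z_{n\mu}$ are independent standard Gaussians.*

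For $p=k$, plain reconstruction training thus performs a complete ICA. For $m=2$ and $p<k$, it can also extract light-tailed factors from Gaussian directions of the same variance.

## 3 Specialisation explained using the neural race

Put $\varepsilon=g^{2m-2}$ and $\delta=e^{-T/\varepsilon}$, so that (2) gives $\delta=d^{-1/2}$. From now on $H$ is $g$ times the decoder matrix, and time is measured in units of $g^{-2}$. Matrix norms are Frobenius norms.

### 3.1 The residual nonlinearity

A small encoder makes the network nearly linear. Once the linear part is fitted, the leading nonlinear term drives the remaining motion.

Let $[\psi]$ be the component of $\psi(s)$ orthogonal to affine functions. For a $k\times n$ matrix $A$ of rank $n$, let $a_i$ be its columns and $v_i$ the rows of its pseudoinverse $A^+$. Define
$$K(v,v')=\mathbb E\big([(v\cdot s)^m]\,[(v'\cdot s)^m]\big),\qquad F(A)=\frac{c_\phi^2}{2}\sum_{i,l}(a_i\cdot a_l)K(v_i,v_l).$$
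We call $dA/d\tau=-\nabla F(A)$ the *contrast flow*. It runs in the slow time $\tau=\varepsilon t$.

The function $F$ is homogeneous of degree $2-2m$. Hence $A/\|A\|$ follows the gradient flow of $F$ on the unit sphere, at speed $\|A\|^{-2m}$, and
$$\frac d{d\tau}\|A\|^{2m}=4m(m-1)\,F(A/\|A\|). \tag{3}$$
A *sink* is a nondegenerate local minimum of $F$ on this sphere at which $F>0$. Some sinks are entangled (Sec. 4.1), so the contrast alone does not determine the outcome.

### 3.2 Graded imbalance orders the race

A random decoder column is nearly orthogonal to the data. Neuron $j$ needs slow time $\tau_j=\ell_jT$ to turn towards them. This leads to the following *birth process*. Its state is a matrix $\bar A$, initially empty, and a vector $\xi_j\in\mathbb R^k$ for each unborn neuron.

- At time $\tau_n$, let $f=\xi_n/|\xi_n|$. Append the column $\sqrt{\ell_n}f$ to $\bar A$, and replace each later $\xi_j$ by $(I-ff^\top)\xi_j$.
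- Between births, $\bar A$ follows the contrast flow and $d\xi_j/d\tau=-(dP/d\tau)\xi_j$, where $P$ projects onto the columns of $\bar A$. This transports $\ker P$ isometrically.

The process is well defined as long as $\bar A$ has full rank and no $\xi_n$ vanishes.

**Proposition 2.** *Fix $T$, numbers $\ell_1<\dots<\ell_p$, and initial vectors $\xi_j$ whose birth process is well defined up to $\tau_*>\tau_p$. Suppose that*
$$M^\top H(0)=\delta\,(\xi_1,\dots,\xi_p),\quad |M^\top w_j(0)|=O(g\delta),\quad \|H(0)^\top H(0)-\operatorname{diag}(\ell)\|\le\delta/g. \tag{4}$$
*Then $\|H(\tau_*/\varepsilon)-M\bar A(\tau_*)\|\to0$ as $g\to0$, and $M^\top w_j=O(g)$ at that time.*

By (3), older decoder columns keep growing, and a long column turns slowly. When $T$ is large, each newborn therefore finds the earlier neurons almost frozen. It solves a one-neuron problem among the factors that they have left.

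**Proposition 3.** *Under the assumptions of Theorem 1, start from independent $\xi_j\sim\mathcal N(0,\ell_jI)$. With probability tending to one as $T\to\infty$, the birth process is well defined for all time, and $\bar A/\|\bar A\|$ converges to a sink whose columns lie on distinct coordinate axes. For $m=2$, the law of these axes converges to the one in Theorem 1.*

The last proposition passes from finite slow times to the infinite-time limit of the actual network.

**Proposition 4.** *Suppose the contrast flow from a $k\times p$ matrix $\bar A$ converges in direction to a sink $A_*$, and fix $C>0$. There is $\eta>0$, independent of $d$, with the following property. Suppose $g\le\eta$, and at some time $\|H-M\bar A\|\le\eta$ and all $|M^\top w_j|\le Cg$. Then $M^\top w_i\to0$, and the $i$-th term of $\hat x$ converges in $L^2$ to $MA_*e_i\,(e_i^\top A_*^+s)$.*

*Proof of Theorem 1.* Fix $T$. Under (2), the laws of $M^\top H(0)/\delta$ and $M^\top w_j(0)/(g\delta)$ do not depend on $d$, so we realise them on one probability space. The columns of the first are independent $\mathcal N(0,\ell_jI)$. Since $H(0)^\top H(0)-\operatorname{diag}(\ell)=O_{\mathbb P}(\delta)$, the last condition in (4) holds with probability tending to one.

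Propositions 2 and 4 and Fatou's lemma now bound $\liminf_d\mathbb P(\text{disentangles with assignment }\pi)$ below by the probability that the birth process reaches a sink with axes $\pi$. Proposition 3 completes the proof. ∎

High dimension serves only to produce (4). The same conditions hold in dimension $k+p$ if we pad the whitened data with $p$ zeros. Give column $j$ of $H(0)$ the entry $\sqrt{\ell_j}$ on the $j$-th padded coordinate. On the data coordinates, use Gaussian weights of size $\delta$ for $H$ and $g\delta$ for the encoder.

## 4 When disentanglement fails

### 4.1 Asymmetry between neurons underlies global recovery

The classical fourth-power contrast on the orthogonal group has no spurious local maxima (Jin, 2026). One might therefore expect the order of the race to be irrelevant. An untied autoencoder, however, can leave the orthogonal group, and it meets traps when it does.

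**Theorem 5.** *Let $m=2$, $p=k\ge2$ and $\ell_1=\dots=\ell_k=1$. There is an absolute constant $\alpha_0\in(0,2)$ such that, if every $\alpha_\mu$ equals some $\alpha\in(0,\alpha_0)$, then*
$$\inf_{T>0}\ \liminf_{d\to\infty}\ \mathbb P\big(L\to0\text{ and the run does not disentangle}\big)>0 .$$

In the failing runs that we construct, two neurons converge to mixtures of the same two factors. These data satisfy (1). Hence any distinct $\ell_i$, however close to 1, make the failure probability arbitrarily small for large $T$ and $d$.

### 4.2 The Gaussian threshold

**Theorem 6.** *Suppose the factors are identically distributed with $\alpha>m\beta$. For every $d\ge k$ and $p\le k$, the initial weights from which the run disentangles form a Lebesgue-null set.*

Laplace factors fall in this case for both values of $m$.

## 5 Limitations and Perspectives

Theorem 1 is asymptotic. It ties the gain to $\log d$ and does not bound the required $T$ or $d$. We treat population gradient flow, whitened linear mixtures and smooth activations without encoder biases. ReLU, overcomplete and variational autoencoders are outside the model, so the experiments of Jarvis et al. motivate our result but are not instances of it.

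The boundary cases $\alpha=0$ and $\alpha=m\beta$ remain open, as does the case $m=3$ with $\beta\ge2$ and $\alpha<3\beta$. We also do not know whether equal gains can fail for tanh under (1). The results suggest an experiment in deeper networks: vary the gain across latent units as well as across layers.

## References

- P. Baldi and K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.
- X. Bao, J. Lucas, S. Sachdeva and R. Grosse. Regularized linear autoencoders recover the principal components, eventually. *NeurIPS*, 2020.
- H. Barlow. Single units and sensation. *Perception*, 1972.
- H. Bourlard and Y. Kamp. Auto-association by multilayer perceptrons and singular value decomposition. *Biological Cybernetics*, 1988.
- N. Delfosse and P. Loubaton. Adaptive blind separation of independent sources: a deflation approach. *Signal Processing*, 1995.
- N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 1979.
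- I. Higgins et al. β-VAE. *ICLR*, 2017.
- M. Hirsch, C. Pugh and M. Shub. *Invariant Manifolds*. Springer, 1977.
- D. Jarvis, S. Lee, C. Dominé, A. Saxe and S. Sarao Mannelli. A theory of initialisation's impact on specialisation. *ICLR*, 2025.
- D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.
- D. Kunin et al. Get rich quick. *NeurIPS*, 2024.
- F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
- V. Conde Mendes et al. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680, 2026.
- W. Nelson, M. Fumero, T. Karaletsos and F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.
- E. Oja. The nonlinear PCA learning rule in independent component analysis. *Neurocomputing*, 1997.
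- M. Refinetti and S. Goldt. The dynamics of representation learning in shallow, non-linear autoencoders. *ICML*, 2022.
- A. Saxe, S. Sodhani and S. Lewallen. The neural race reduction. *ICML*, 2022.
- T. Wang. Hidden gauge controls feature specialization in ReLU networks. arXiv:2608.06766, 2026.

## A Imbalanced dynamics

In this appendix $g$ is an arbitrary small normalising constant. No constant depends on $d$.

Only $\omega_i=M^\top w_i$ affects the loss. Write
$$\phi(\omega\cdot s)-\mathbb E\phi(\omega\cdot s)=\mathsf v(\omega)\cdot s+R_\omega,\qquad \mathsf v(\omega)=\mathbb E[s\,\phi(\omega\cdot s)].$$
Then $\mathsf v(\omega)=\omega+O(|\omega|^m)$ is a local diffeomorphism. The map $\omega\mapsto R_\omega=c_\phi[(\omega\cdot s)^m]+O(|\omega|^{m+1})$ is smooth into $L^2$.

Use the coordinates $v_i=\mathsf v(\omega_i)/g$, the rows of a matrix $V$, and set $N(v,v')=g^{-2m}\mathbb E[R_\omega R_{\omega'}]$. By Taylor's formula, $N$ is smooth in $(g,v,v')$ and equals $c_\phi^2K$ at $g=0$. On bounded sets,
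$$|N|\le C|v|^m|v'|^m,\qquad|\nabla_1N|\le C|v|^{m-1}|v'|^m .$$

Let $h_i$ now denote the columns of $H$. Write $H=MA+B$ with $M^\top B=0$, and let $\Gamma=H^\top H$ and $N_{il}=N(v_i,v_l)$. Then
$$L=\tfrac12\|M-HV\|^2+\tfrac\varepsilon2\operatorname{tr}(\Gamma N),$$
and gradient flow is exactly
$$\dot A=V^\top-A\Sigma,\qquad\dot B=-B\Sigma,\qquad\Sigma=VV^\top+\varepsilon N\succeq VV^\top, \tag{5}$$
$$g^4\dot v_i=G_iz_i,\qquad z_i=-\nabla_{v_i}L=a_i-\sum_l\Gamma_{il}v_l-\varepsilon S_i. \tag{6}$$
Here $S_i=\sum_l\Gamma_{il}\nabla_1N(v_i,v_l)$ and $G_i=(D\mathsf v\,D\mathsf v^\top)(\omega_i)=I+O(|gv_i|^{m-1})$. By (5) and (6), the imbalance $D=\Gamma-g^4VV^\top$ satisfies
$$\dot D_{ij}=v_j\cdot\big((I-G_i)z_i+\varepsilon S_i\big)-\varepsilon(\Gamma N)_{ij}+(i\leftrightarrow j). \tag{7}$$

Call an interval $[t_0,t_1]$ *regular* if $V(t_0)=O(1)$ and, throughout, $\|H\|\le C_0$ and $\Gamma\succeq I/C_0$. Since $L$ decreases, $V$ stays bounded on such an interval. The coordinates therefore remain valid.

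**Lemma 7.** *On a regular interval, $\frac d{dt}|z|\le-cg^{-4}|z|+C\|\dot H\|$. In particular,*
$$|z(t)|\le|z(t_0)|e^{-c(t-t_0)/g^4}+Cg^4 .$$

*Proof.* We have $\dot z=-(\Gamma\otimes I+O(\varepsilon))\dot V+O(\|\dot H\|)$ and $\dot V=g^{-4}(I+O(g))z$. Take the inner product with $z$. ∎

**Lemma 8.** *Consider a regular interval of length $O(1/\varepsilon)$ on which $v_j=O(g^{10})$ for $j>n$. Let $A,B,V$ refer to the first $n$ neurons, and suppose $\eta=\|B(t_0)\|$ is small. Then $\|B\|\le\eta+O(g^6)$, and*
$$V=A^++O(\varepsilon+|z|+\|B\|),\qquad\dot A=-\varepsilon\nabla F(A)+O(g\varepsilon+|z|+\|B\|). \tag{8}$$
*The error in $\dot A$ has integral $O(g+\eta)$, and $\int\|\dot A\|=O(1)$. Hence $A(t_0+\tau/\varepsilon)$ stays within $O(g+\eta)$ of the contrast flow from $A(t_0)$, while that flow remains in a compact set of full-rank matrices.*

*Proof.* Dropping the neurons $j>n$ changes $\dot A$, $\dot B$ and the $z_i$ by $O(g^{10})$. Since $\Sigma\succeq0$ and $\varepsilon\ge g^4$, the bound on $B$ follows. In particular $A^\top A$ is well conditioned.

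Let $S$ have rows $S_i$. Equation (6) gives
$$V=A^+-(A^\top A)^{-1}Y,\qquad Y=\varepsilon S+O(|z|+\|B\|^2+g^{10}).$$
With $P=AA^+$, substitution in (5) gives
$$\dot A=-(I-P)Y^\top(A^\top A)^{-1}+A^{+\top}YV^\top-\varepsilon AN+O(g^{10}).$$
On the other hand, $dA^+=-A^+dA\,A^++(A^\top A)^{-1}dA^\top(I-P)$. Therefore
$$\nabla F=(I-P)S^\top(A^\top A)^{-1}-A^{+\top}SA^{+\top}+AN,$$
with $S$ and $N$ evaluated at $g=0$, $B=0$ and $V=A^+$. Comparing the two expressions proves (8).

After time $t_0+1$, Lemma 7 and (8) give $VV^\top\succeq cI$. Thus $B$ decays exponentially up to the forcing $O(g^{10})$, and $\int\|B\|=O(\eta+g^6)$. Also $\|\dot H\|\le C(\varepsilon+|z|+\|B\|)$, so integrating Lemma 7 gives $\int|z|=O(g^4)$. The last claim follows from Grönwall's inequality. ∎

*Proof of Proposition 4.* By nondegeneracy and (3), there are a time $\tau_0$ and a ball around $A_*$ on the unit sphere with the following property. From any point of the ball, the contrast flow for time $\tau_0$ multiplies the norm by at least 3, and at least halves the distance of the direction from $A_*$.

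For small $\eta$, Lemma 8 with $n=p$ brings the direction of the true $A$ well inside this ball. Regularity holds by continuity, because the trajectory stays close to the contrast flow.

Now replace $g$ by $g/\|A\|$, so that $\|A\|=1$. Apply Lemma 8 for slow time $\tau_0$, and repeat. Each round at least halves $g$. It also at least halves the normalised $\|B\|$, since $\|B\|$ does not increase within a round. The distances $\Delta_r$ from $A_*$ therefore satisfy
$$\Delta_{r+1}\le\Delta_r/2+C\eta2^{-r}.$$
So the iteration continues indefinitely, and the direction converges to $A_*$, including between the endpoints of rounds.

Lemma 7 gives $z\to0$, so $V-A^+\to0$. Finally, $\omega_i=O(g)\to0$, and the $i$-th term of $\hat x$ is $h_i(v_i\cdot s)+O(g^{m-1})$ in $L^2$. ∎

## B The race: proof of Proposition 2

Call a quantity *negligible* if it is $O(g^\kappa)$ for some $\kappa>0$.

Let $\gamma_j=1/\ell_j+O(g^4)$ be the positive root of $g^4\gamma^2+\ell_j\gamma=1$, and put $\chi_j(t)=\min\{\delta e^{\gamma_jt},1\}$. Define the *birth window* $[t_j^-,t_j^+]$ by
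$$\chi_j(t_j^-)=g^{10},\qquad t_j^+=t_j^-+11\ell_j\log(1/g).$$
Then $\varepsilon t_j^\pm-\tau_j$ is negligible, the windows are disjoint, and $\chi_j=1$ after $t_j^+$. For small $g$,
$$(\delta/g)\chi_i\le g^{10}\chi_j\ \text{ for all }t,\qquad\int_0^t\chi_j\le C\log(1/g)\,\chi_j(t)\ \text{ for }t\le t_j^+. \tag{9}$$
The first bound follows from $\chi_j\ge\delta$ when $\chi_i\le g^{11}$. Otherwise $t\ge c/\varepsilon$, and so $\chi_j\ge\delta g^{-11}$.

We argue by continuity. Work on a maximal initial subinterval of $[0,\tau_*/\varepsilon]$ that is regular and on which
$$\chi_j/C_0\le|a_j|\le C_0\chi_j,\qquad|v_j|\le C_0\chi_j, \tag{10}$$
$$|\Gamma_{ij}-\ell_j\mathbf 1_{i=j}|\le2\delta/g+g^{1/2}\chi_i\chi_j\quad\text{whenever }t\le t_j^+. \tag{11}$$
We will improve (11), and recover regularity and (10) with constants independent of $C_0$. Choosing $C_0$ large and then $g$ small extends the bounds to the whole interval.

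**Step 1: the imbalance is nearly conserved.** By (9)–(11), $\sum_l|\Gamma_{il}||v_l|\le C\chi_i$ for every $i$. After $t_i^+$ this is trivial. It follows that $|z_i|\le C\chi_i$ and $|S_i|\le C\chi_i^2$, and (7) gives $|\dot D_{ij}|\le Cg\chi_i\chi_j$. Integrating with (9), for $t\le t_j^+$,
$$|\Gamma_{ij}-\ell_j\mathbf 1_{i=j}|\le\delta/g+Cg\log(1/g)\,\chi_i\chi_j .$$
This improves (11).

For $t\le t_j^+$ we also have $z_j=a_j-\ell_jv_j+O(g^{1/2}\chi_j)$ and $\dot a_j=O(\chi_j)$. Differentiating $a_j-\ell_jv_j$ and using (6) gives
$$|a_j-\ell_jv_j|\le|a_j(0)-\ell_jv_j(0)|e^{-ct/g^4}+Cg^{1/2}\chi_j . \tag{12}$$

A subscript $[n]$ will denote the first $n$ neurons. We prove by induction that, at time $t_n^+$,
$$H_{[n]}-M\bar A(\tau_n)\quad\text{and}\quad a_j/\chi_j-\xi_j(\tau_n)\ \ (j>n)\quad\text{are negligible.} \tag{13}$$
Values at $\tau_n$ are taken just after the birth. With $t_0^+=\tau_0=0$, the case $n=0$ is (4).

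**Step 2: between births.** Consider $[t_n^+,t_{n+1}^-]$, where $t_{p+1}^-=\tau_*/\varepsilon$. Lemma 8 shows that $H_{[n]}$ tracks $M\bar A$ with negligible error. By Lemmas 7 and 8, $\theta=\|\dot A_{[n]}\|$ is negligible and $\int\theta\le C$. For $n=0$ we have $\theta=0$.

Let $P$ project onto the columns of $A_{[n]}$. Let $O$ be an orthonormal frame of $\ker P$ solving $\dot O=-\dot PO$. The error in (8) has negligible integral. By Grönwall's inequality, $O(t)O(t_n^+)^\top$ differs negligibly from the transport in the birth process.

Fix $j>n$, so that $\chi_j\le g^{10}$ grows exponentially. We have $\dot a_j=(I-AV)v_j+O(\varepsilon\chi_j)$, and $P(I-AV)$ is negligible by (8). So $\frac d{dt}(Pa_j)$ is a negligible multiple of $\chi_j$. Hence $Pa_j/\chi_j$ stays negligible.

For the remaining component, put $y=O^\top(a_j+g^4\gamma_jv_j)$. Equations (5), (6), (9) and (11) give
$$O^\top\dot a_j=O^\top v_j+O(g^{10}\chi_j),\qquad G_jz_j=a_j-\ell_jv_j-\sum_{i\le n}\Gamma_{ij}v_i+O(g^{10}\chi_j).$$
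For $i\le n$ we have $|\Gamma_{ij}|\le Cg^{1/2}\chi_j$ and $O^\top v_i=O^\top\dot a_i+O(g^{10})$. Moreover $\dot O^\top=\dot O^\top P$ and $\|\dot O\|\le C\theta$. Using $1-\ell_j\gamma_j=g^4\gamma_j^2$, we obtain
$$|\dot y-\gamma_jy|\le C\theta\big(|Pa_j|+g^{1/2}\chi_j\big)+Cg^{10}\chi_j .$$
After division by $\chi_j$, the right side has negligible integral. Thus $y/\chi_j$ is constant up to a negligible error, and $a_j/\chi_j$ tracks $\xi_j$.

**Step 3: a birth.** On $[t_n^-,t_n^+]$, negligible velocities cause negligible displacements, because the window has length $O(\log(1/g))$. Lemma 7 gives $V=\Gamma^{-1}A^\top+O(g^2)$. If $\Pi$ projects onto the columns of $H$, then (5) becomes
$$\dot H=-(I-\Pi)B\Gamma^{-1}+O(g^2).$$
By (11), up to $O(g^{1/2})$, the matrix $\Gamma$ is block diagonal with blocks $\Gamma_{[n-1]},\ell_n,\dots,\ell_p$. Hence
$$\dot H_{[n-1]}=-(I-\Pi)B_{[n-1]}\Gamma_{[n-1]}^{-1}+O(g^{1/2}).$$
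The first term has nonpositive inner product with $B_{[n-1]}$. So $B_{[n-1]}$ stays negligible, and then $H_{[n-1]}$ moves negligibly.

Let $P$ now project onto the columns of $\bar A$ just before $\tau_n$. By (12), for $j\ge n$,
$$\ell_j\dot a_j=(I-P-a_na_n^\top/\ell_n)\,a_j+\text{negligible}\cdot\chi_j . \tag{14}$$
The direction $u=a_n/|a_n|$ satisfies $\ell_n\dot u=-(I-uu^\top)Pu+\text{negligible}$. The main term does not increase $|Pu|$. So $Pu$ and $\dot u$ are negligible, and $u$ stays negligibly close to the birth direction $f$.

Next, $q=|a_n|^2/\ell_n$ satisfies $\ell_n\dot q=2q(1-q+\text{negligible})$ and starts at order $g^{20}$. Solving the linear equation for $1/q$ shows that $q$ is the logistic solution up to a negligible relative error. Consequently:

- $q\asymp\chi_n^2$, with constants independent of $C_0$;
- $1-q(t_n^+)$ is negligible;
- $q\ge1/2$ during the last $c\log(1/g)$ units of time.

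For $j>n$, the vector $b=a_j/\chi_j$ satisfies $\ell_j\dot b=-(P+qff^\top)b+\text{negligible}$. Its component in the range of $P$ stays negligible, its component along $f$ becomes negligible, and the rest changes negligibly. This proves (13).

**Conclusion.** Steps 2 and 3 bound $\Gamma$, $\Gamma^{-1}$ and $(|a_j|/\chi_j)^{\pm1}$ by constants determined by the birth process. The bound on $|v_j|/\chi_j$ follows from (12) before $t_j^+$, and from the loss afterwards. The continuity argument closes, and Step 2 with $n=p$ gives the claim. ∎

## C The birth process: proof of Proposition 3

### C.1 One neuron

Expand $[(v\cdot s)^m]$ in products of monic orthogonal polynomials of the factors. Those of degrees $m$ and $m-1$ have squared norms $\alpha_\mu$ and $\beta_\mu$. With $t_\mu=v_\mu v'_\mu$ and $t=\sum_\mu t_\mu$, this gives
$$K=2t^2+\sum_\mu(\alpha_\mu-2)t_\mu^2\qquad(m=2),$$
$$K=6t^3+9t\sum_\mu(\beta_\mu-2)t_\mu^2+\sum_\mu(\alpha_\mu+12-9\beta_\mu)t_\mu^3\qquad(m=3).$$
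On the unit sphere, $K(y,y)=m!-\sum_\mu\psi_\mu(y_\mu^2)$, where
$$\psi_\mu'(q)=\begin{cases}2(2-\alpha_\mu)q,&m=2,\\18(2-\beta_\mu)q(1-q)+3(3\beta_\mu-\alpha_\mu)q^2,&m=3.\end{cases}$$
In both cases $\psi'_\mu(0)=0$ and $\psi_\mu'(1)=m(m\beta_\mu-\alpha_\mu)$.

**Lemma 9.** *Under the assumptions of Theorem 1, take a coordinate subspace containing a light-tailed factor. From almost every point of its unit sphere, the spherical gradient flow of $K(y,y)$ converges to $\pm e_\mu$ for a light-tailed $\mu$. For $m=2$, this $\mu$ maximises $(2-\alpha_\mu)y_\mu(0)^2$.*

*Proof.* Let $m=2$ and $x_\mu=(2-\alpha_\mu)y_\mu^2$. Up to a constant time change, $(\log y_\mu^2)'=x_\mu-\sum_\nu x_\nu y_\nu^2$. Almost surely the largest $x_\mu$ is positive and unique. Its coordinate $y_\mu^2$ does not decrease, and every ratio $y_\nu^2/y_\mu^2$ decreases at logarithmic rate $x_\mu-x_\nu$. These rates therefore stay bounded below, and $y\to\pm e_\mu$.

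Let $m=3$. The function $\psi_\mu'(q)/(q(1-q))$ is positive and has positive derivative on $(0,1)$. Hence
$$\psi_\mu''(q)/\psi_\mu'(q)>1/q-1/(1-q).$$
At a critical point with two nonzero squared coordinates $q_\mu,q_\nu$, we have $\psi'_\mu(q_\mu)=\psi_\nu'(q_\nu)>0$. Since $q_\mu+q_\nu\le1$, it follows that $\psi_\mu''(q_\mu)+\psi_\nu''(q_\nu)>0$. Moving mass between these coordinates is thus a direction of strictly negative curvature for $K$.

By Łojasiewicz's theorem, every trajectory of an analytic gradient flow on a compact manifold converges. By the centre-stable manifold theorem, applied on countably many neighbourhoods, those converging to strict saddles form a null set. ∎

### C.2 Near a disentangled code

Write the $n$ columns of $A$ as $r_iu_i$ with $|u_i|=1$, and let $y_i$ be the rows of $U^+$. Then
$$F=\sum_{i,l}(r_ir_l)^{1-m}F_{il}(U),\qquad F_{il}=\tfrac12c_\phi^2(u_i\cdot u_l)K(y_i,y_l).$$

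Let $U_*$ have columns $\pm e_{\pi(i)}$, and write $\alpha_i,\beta_i$ for $\alpha_{\pi(i)},\beta_{\pi(i)}$. Put $E_i=|u_i-u_{*i}|$ and $E=\max_iE_i$. We have $K(y_i,y_l)=O(E^2)$ for $i\ne l$, and
$$|y_i|^2=\big((U^\top U)^{-1}\big)_{ii}=1+\sum_{l\neq i}(u_i\cdot u_l)^2+O(E^3).$$
Let $y_i^\perp$ be the part of $y_i$ orthogonal to $e_{\pi(i)}$. Then $F_{il}=O(E^3)$ for $i\ne l$, and
$$F_{ii}=\frac{c_\phi^2}2\Big(\alpha_i+m\alpha_i\sum_{l\ne i}(u_i\cdot u_l)^2+m(m\beta_i-\alpha_i)|y_i^\perp|^2\Big)+O(E^3). \tag{15}$$

Suppose the assigned factors are light-tailed. Each quadratic form in (15) is then nonnegative. If all inner products $u_i\cdot u_l$ vanish to first order, then $y_i=u_i$ to first order. It follows that every positive combination of all the $F_{ii}$ has positive definite Hessian at $U_*$. Likewise, $F_{nn}$ has positive definite Hessian in $u_n$ when the other columns are fixed.

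Set $\rho_i=r_n/r_i$, $F_\rho=\sum_{i,l}(\rho_i\rho_l)^{m-1}F_{il}$ and $d\sigma=r_n^{-2m}d\tau$. The contrast flow becomes
$$\frac{du_i}{d\sigma}=-\rho_i^2\operatorname{grad}_{u_i}F_\rho,\qquad\frac{d\log r_i}{d\sigma}=2(m-1)\rho_i^2\sum_l(\rho_i\rho_l)^{m-1}F_{il}. \tag{16}$$
This defines an autonomous system in $(U,\rho)$ that is smooth up to $\rho_i=0$. The set $U=U_*$ is invariant, and on it
$$\frac{d\log\rho_i}{d\sigma}=(m-1)c_\phi^2(\alpha_n-\alpha_i\rho_i^{2m}). \tag{17}$$
All positive solutions of (17) converge to one equilibrium $\rho_*$. The linearisation of (16) at $(U_*,\rho_*)$ is block triangular, with stable blocks by (15) and (17). This point is therefore a sink.

### C.3 Adding a neuron

**Lemma 10.** *Let $T\to\infty$. Suppose that at time $\tau_n$ the directions of the $n-1$ old columns converge to distinct light-tailed axes, and that $r_i^{2m}\asymp T$ for $i<n$. Suppose also that the new direction converges to a point from which the flow of Lemma 9 reaches a light-tailed axis.*

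*Then, for large $T$, the $n$-column contrast flow exists for all later time and converges in direction to the corresponding sink. At a time of order $T$ after the birth, the hypotheses on old columns hold for all $n$ columns.*

*Proof.* Initially $\rho_i\to0$ for $i<n$. In the limiting system the old directions are fixed and $F_\rho=\frac12c_\phi^2K(y_n,y_n)$. Here $y_n=Qu_n/|Qu_n|^2$, where $Q$ projects onto the unassigned coordinates. This function is even in $(I-Q)u_n$. So $u_n$ stays in the range of $Q$ and follows the flow of Lemma 9.

Fix a small $\eta>0$. By continuous dependence, there is a time $\sigma_0$, independent of $T$, at which $E\le\eta$ for large $T$. Up to that time the old norms change by a factor $1+o(1)$. If $n=1$, we are already near the sink.

For $n>1$, continue until $\max_{i<n}\rho_i$ reaches a small constant $\rho_0$. While $E$ is small, (16) gives $d\log r_n/d\sigma\ge c$ and $|d\log r_i/d\sigma|\le C\rho_i^2$ for $i<n$. The old $\rho_i$ therefore grow exponentially, their ratios stay bounded, and $\int\rho_i^2\,d\sigma\le C\rho_0^2$. By (15),
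$$\frac{dE_i}{d\sigma}\le C\rho_i^2E\quad(i<n),\qquad\frac{dE_n}{d\sigma}\le-cE_n+C\max_{i<n}E_i .$$
Thus $\sup E\le C\eta+C\rho_0^2\sup E$. For small $\rho_0$ this gives $E\le C\eta$ throughout the phase.

At its end, $\rho$ lies in a compact set of positive vectors that does not depend on $\eta$ or $T$. Equation (17), continuous dependence and linear stability now give convergence to $(U_*,\rho_*)$, with $E\le C\eta$ and $\rho$ bounded for all later time.

After $\sigma_0$, (16) gives $dr_n^{2m}/d\tau\asymp1$ and $|dr_i^2/d\tau|\le C\,dr_n^2/d\tau$. Also $r_i\ge r_n/C$. So $r_i^{2m}\asymp T$ for all $i\le n$ after a time of order $T$. Since $\eta$ was arbitrary, the directions at that time converge to their axes. ∎

*Proof of Proposition 3.* Before $\tau_n$, the matrix $\bar A$ depends only on $\xi_1(0),\dots,\xi_{n-1}(0)$. Conditionally on them, $\xi_n$ undergoes only isometries and orthogonal projections. At its birth it is therefore an isotropic Gaussian on $\ker P$.

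Without changing the law of $\bar A$, we may thus take the $n$-th birth direction to be the normalised projection onto $\ker P$ of a fresh standard Gaussian $Z_n$. Use the same $Z_n$ for every $T$. Almost surely, the projections of each $Z_n$ avoid the null sets of Lemma 9 in all of the finitely many relevant coordinate subspaces.

Since $\tau_{n+1}-\tau_n=(\ell_{n+1}-\ell_n)T$, Lemma 10 applies inductively along any sequence $T\to\infty$. It gives the claimed sink almost surely for large $T$. For $m=2$, Lemma 9 identifies the assignment. ∎

## D Equal gains: proof of Theorem 5

**Simultaneous birth.** When all $\ell_j=1$, the windows of Appendix B coincide. Step 1, and Step 2 with $n=0$, are unchanged. At the start of the common window, $A/g^{10}$ is negligibly close to the Gaussian matrix $\Xi=(\xi_1,\dots,\xi_k)$, which is almost surely invertible. Within the window, (14) is replaced by
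$$\dot A=(I-AA^\top)A+\text{negligible}\cdot\chi .$$
Each singular value satisfies $\dot\sigma=\sigma(1-\sigma^2)+\text{negligible}\cdot\chi$ for almost every $t$. As in Step 3, all of them stay comparable to $\chi$ and end negligibly close to 1.

The main term leaves the polar factor of $A$ unchanged, and the polar map has derivative $O(1/\chi)$. So at the end of the window $H$ is negligibly close to $M$ times the polar factor of $\Xi$, which is Haar distributed.

Basins of sinks are open. By Proposition 4, it suffices to find an entangled sink that attracts one orthogonal matrix. The loss then vanishes because $p=k$.

**Two factors.** Define $\Theta(y,y')=\sum_ia_i(v_i\cdot y)(v_i\cdot y')$, where $v_i$ are the rows of $A^{-1}$, and let $\Theta_{\mu\nu}=\Theta(e_\mu,e_\nu)$. Then
$$\tilde F:=2F/c_\phi^2=\alpha\sum_\mu|\Theta_{\mu\mu}|^2+2\sum_{\mu\ne\nu}|\Theta_{\mu\nu}|^2 .$$
Sinks are the nondegenerate local minima, modulo scale, of $\Phi=\|A\|^2\tilde F$. For $k=2$, use the coordinates
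$$A=\begin{pmatrix}1+\eta&1-\eta\\ \sqrt q\,(1+\zeta)&-\sqrt q\,(1-\zeta)\end{pmatrix}.$$
Direct inversion gives
$$2\Phi=\frac{1+\eta^2+q(1+\zeta^2)}{(1-\eta\zeta)^4}\Big(\frac{4\zeta^2(1-\eta^2)^2}q+4(1-\zeta^2)^2+\alpha J\Big),$$
where
$$J=\frac{(1-\eta^2)^2}{q^2}+\frac{(\zeta+\zeta\eta^2-2\eta)^2}q+(1+\zeta^2-2\eta\zeta)^2+q\zeta^2(1-\zeta^2)^2 .$$

Swapping the columns and negating the second row is an isometric symmetry of $F$. It sends $(\eta,\zeta)$ to $(-\eta,-\zeta)$. So the curve $\eta=\zeta=0$ is invariant, and along it the Hessian has no mixed terms between $q$ and $(\eta,\zeta)$.

On this curve, $2\Phi=(1+q)(4+\alpha+\alpha/q^2)$. This has positive second derivative, and its minimiser satisfies $q_*\sim(\alpha/2)^{1/3}$ as $\alpha\to0$. At $q_*$, the quadratic part of $2\Phi$ in $(\eta,\zeta)$ is
$$4\big(\eta^2+4\eta\zeta+(q_*^{-1}-1)\zeta^2\big)+O(q_*)(\eta^2+\zeta^2).$$
This is positive definite for small $\alpha$. Hence the matrix $A_0$ with $(q,\eta,\zeta)=(q_*,0,0)$ defines a sink. It attracts the scaled orthogonal matrix at $q=1$. Its columns are $(1,\pm\sqrt{q_*})$, so it is entangled.

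**More factors.** For $k>2$, start from that $2\times2$ orthogonal block together with $I_{k-2}$. The blocks evolve independently. By (3), the direction converges to that of $A_*=\operatorname{diag}(A_0,rI)$, where $\alpha/r^4=\tilde F(A_0)/\|A_0\|^2\asymp1$.

Conjugation by $\operatorname{diag}(I_2,-I_{k-2})$ is a symmetry, so the Hessian splits between block-diagonal and off-diagonal perturbations.

For block-diagonal matrices of unit norm, $F=F_1/\lambda+F_2/(1-\lambda)$. Here $\lambda$ is the squared norm of the first block, and $F_1,F_2$ are the contrasts of the normalised blocks. Both blocks are sinks, the second by Appendix C.2. The second derivative in $\lambda$ is positive, so this part of the Hessian is positive definite.

For the other part, take $A=(I+X)A_*$ with $X=\begin{pmatrix}0&b\\c^\top&0\end{pmatrix}$. This does not decrease $\|A\|$. It replaces $\Theta$ by $(I+X)\Theta((I+X)^{-1}\cdot,(I+X)^{-1}\cdot)$.

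Let $\Theta^0$ be the tensor of $A_0$, so that
$$\Theta^0_{11}=e_1/2,\qquad\Theta^0_{12}=e_2/2,\qquad\Theta^0_{22}=e_1/(2q_*).$$
With $b_j$ the columns of $b$, put $\Lambda^2=\sum_{\mu\le2,\,j}|\Theta^0(e_\mu,b_j)|^2\ge\|b\|^2/4$. The second-order terms of $\tilde F$ are as follows.

- For $\mu\le2<j$, the entry $\Theta_{\mu j}$ is $-\Theta^0(e_\mu,b_j)-c_{\mu j}e_j/r$ to first order. These entries contribute $4\Lambda^2+4\|c\|^2/r^2$.
- For $\mu,\nu\le2$, the part of $\Theta_{\mu\nu}$ in the first two coordinates changes at second order by $O(\Lambda\|c\|)$. Since $|\Theta^0_{12}|$ and $\alpha|\Theta^0_{\mu\mu}|$ are $O(1)$, these entries contribute at least $-C\Lambda\|c\|$.
- For $j>2$, the $e_j$-component of $\Theta_{jj}$ changes by $2(c^\top b)_{jj}/r$. These components contribute at least $-4\alpha\|b\|\|c\|/r^2\ge-C\Lambda\|c\|$.

All other contributions are nonnegative, and $C$ is absolute. Since $r\to0$ as $\alpha\to0$, the total is positive definite for small $\alpha$. Thus $A_*$ defines an entangled sink. ∎

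## E The threshold: proof of Theorem 6

We use two standard facts about an equilibrium of a sufficiently smooth vector field (Hirsch et al., 1977; Fenichel, 1979).

- **Reduction.** If no eigenvalue has positive real part, there is a local centre manifold of any prescribed finite smoothness allowed by the field. Projection along strong stable fibres onto such a manifold is a $C^1$ submersion that commutes with the local flow. In particular, it pulls null sets back to null sets.
- **Instability.** If some eigenvalue has positive real part, the trajectories that stay nearby lie in a $C^1$ submanifold of positive codimension.

**The norms become equal.** Consider a run that disentangles. Since $\omega_i\to0$, equations (5)–(7) hold at late times with $g=\varepsilon=1$. We have $r_i=|h_i|\to\infty$, $h_i/r_i\to\pm Me_{\pi(i)}$ and $r_iv_i\to\pm e_{\pi(i)}$. Let $r=\min_ir_i$.

Dissipation of the loss gives $\int|z|^2<\infty$. In (7),
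$$|v_i\cdot(I-G_i)z_i|\le C(|v_i|^{2m}+|z|^2),$$
and Euler's identity gives
$$v_i\cdot S_i-(\Gamma N)_{ii}=(m-1)c_\phi^2\alpha\,r_i^{2-2m}+o(r^{2-2m}).$$
Subtracting the integrable part from $D_{ii}$ yields functions $\lambda_i=r_i^2+O(1)$ with
$$\dot\lambda_i=\kappa\lambda_i^{1-m}+o(\lambda_{\min}^{1-m}),\qquad\kappa=2(m-1)c_\phi^2\alpha>0 .$$
Hence $\lambda_{\min}^m\sim m\kappa t$. Since $\dot\lambda_i\le(\kappa+o(1))\lambda_{\min}^{1-m}$, every $\lambda_i\sim\lambda_{\min}$.

Now let $g$ be the time-dependent reciprocal of the decoder norm, so that $\|H\|=1$. Then $(g,H,V)$ converges to one of finitely many points $(0,MA_*,A_*^+)$, with $A_*=U_*/\sqrt p$.

**Each such point attracts a null set.** Put $\mathcal F=MV^\top-H\Sigma$ and $\nu=\langle H,\mathcal F\rangle$. After a positive time change, the flow is
$$g'=-g^5\nu,\qquad H'=g^4(\mathcal F-\nu H),\qquad v_i'=G_iz_i+g^4\nu v_i .$$
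This field is smooth across $g=0$. At the limit point the $V$ directions are stable, and the other eigenvalues vanish. Reduce to a centre manifold $V=\Psi(g,H)$. Its invariance gives $z=O(g^4\|\mathcal F\|)$.

Divide the reduced field by $g^4$. This preserves orbits outside the null set $g=0$. Now $B'=-B\Sigma-\nu B$, and at the limit point $\Sigma\succ0$ and $\nu=0$. On the invariant set $B=0$, the pointwise identity (8) and the bound on $z$ give
$$\mathcal F=-\varepsilon M\nabla F(A)+O(|g|\varepsilon).$$
So $B=0$ is a centre manifold, and we reduce to it.

Finally, divide by $\varepsilon=g^{2m-2}$, which costs at most four derivatives. On the invariant set $g=0$, the resulting field is minus the spherical gradient of $F$. Rotate $U_*$ in a coordinate plane containing $e_{\pi(1)}$. The columns remain orthonormal, so (15) and $\alpha>m\beta$ show that $F$ has strictly negative second derivative. The equilibrium therefore has a positive eigenvalue.

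By instability and the two reductions, the points whose trajectories stay near the limit point and converge to it form a null set. Every disentangling run lies in one of these finitely many sets at some integer time. The time-$n$ maps of the original flow are local diffeomorphisms, so the corresponding initial weights also form a null set. ∎
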